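# Global convergence of a QP-free method for minimax optimization: two counterexamples and a short proof for a safeguarded method

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Liu and Lu claim that every accumulation point of their adaptive QP-free method for minimax optimization is a KKT pair. Read literally, their theorem is vacuous, because one assumption asks a half-space to be bounded. We show that it is false when that assumption is read as boundedness of the iterates, of the feasible level set, or of both. We then replace the line search and acceptance rule by a safeguard that uses no quadratic program, penalty function or filter. For the modified method we give a short, self-contained proof of the claimed conclusion. It assumes bounded primal iterates, locally Lipschitz gradients and the extended Mangasarian–Fromovitz condition at accumulation points. With quasi-Newton trial steps the rate is superlinear, provided that the data are $C^2$, the Hessian approximations are bounded, uniformly positive definite and satisfy the Dennis–Moré condition, and strict complementarity and linear independence hold at an accumulation point.

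## 1 Introduction

Consider the constrained minimax problem

$$
\min_{x\in\mathbb R^n}\ F(x)=\max_{1\le i\le l}f_i(x)\qquad\text{s.t.}\quad f_i(x)\le 0,\quad l<i\le m. \tag{1}
$$

Write $X=(x,t)$ and $\omega(X)=t$. Put $h_i(X)=f_i(x)-t$ for $i\le l$ and $h_i(X)=f_i(x)$ for $i>l$. Then (1) becomes the smooth problem

$$
\min\ \omega(X)\qquad\text{s.t.}\quad h_i(X)\le0,\quad i\in\mathcal I=\{1,\dots,m\}. \tag{2}
$$

QP-free methods for (2) solve linear systems in place of quadratic programs. Panier, Tits and Herskovits [2] gave an early method of this kind. Qi and Qi [3] built one on the Fischer–Burmeister function, and Tang et al. [4] recently extended it to manifolds. Infeasible variants appear in [5, 6], and methods designed for (1) in [7, 8].

Su, Liu and Lu [1] combined such systems with a working set and a nonmonotone acceptance rule. Their main result, [1, Theorem 4.1], says that every accumulation point $(X^*,\mu^*)$ of their Algorithm A is a KKT pair. We do not give a simpler proof of that statement, because in its intended sense it is false. We prove the following instead.

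* Algorithm A can converge to a pair that is not a KKT pair, even when every step has unit length. On a linear program it can converge to a point that admits no multiplier (Theorem 5.1). Remarks 2.1 and 3.1 state how we read the algorithm and its assumptions.
* If Algorithm A accepts infinitely many steps, its accumulation points satisfy every KKT condition except possibly stationarity (Proposition 4.1).
* For a safeguarded method, Algorithm B, every accumulation point is a KKT pair under the boundedness, smoothness and constraint qualification assumptions A2–A4 (Theorem 4.1). The trial steps are arbitrary, so those of [1] may be kept whenever they are defined.
* With quasi-Newton trials, Algorithm B converges superlinearly under the local assumptions of [1], together with $C^2$ data and linear independence of the active gradients (Theorem 4.2).

The ingredients of the safeguard are known. Its primal step comes from the phase I–phase II methods of Polak, Trahan and Mayne [9] and Polak and He [10], which are the closest earlier work; see [11] for a recent development. Those methods solve a direction-finding subproblem. We make at most one Frank–Wolfe step [12] on its dual per iteration, much like a null step of a bundle method with aggregation [13]. Returning to a stored point is the watchdog idea of [14], and the rate argument follows Dennis and Moré [15]. Earlier examples of convergence failure, for interior point methods, are in [16, 17].

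Section 2 describes the two algorithms. Section 3 gives the assumptions and shows that Algorithm B is well defined. Section 4 proves convergence. Section 5 contains the counterexamples and does not depend on Section 4.

## 2 Description of the algorithms

### Preliminaries

Let $z=(X,\mu)$ and

$$
L(z)=\omega(X)+\sum_{i\in\mathcal I}\mu_ih_i(X),\qquad
\xi(X)=\max\{0,h_1(X),\dots,h_m(X)\},\qquad
I(X)=\{i:h_i(X)=\xi(X)\}.
$$

The Fischer–Burmeister residuals are

$$
\phi_i=\sqrt{h_i^2+\mu_i^2}+h_i-\mu_i,\qquad
\Phi_I=(\phi_i)_{i\in\mathcal I},\qquad
\Phi=(\nabla_XL,\Phi_I). \tag{3}
$$

We have $\phi_i=0$ exactly when $h_i\le0$, $\mu_i\ge0$ and $\mu_ih_i=0$. Hence the KKT pairs of (2) are the zeros of the continuous map $\Phi$. The partial derivatives of $\phi_i$ with respect to $h_i$ and $\mu_i$ are

$$
\zeta_i=\frac{h_i}{\sqrt{h_i^2+\mu_i^2}}+1\ge0,\qquad
v_i=\frac{\mu_i}{\sqrt{h_i^2+\mu_i^2}}-1\le0. \tag{4}
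$$

When $h_i=\mu_i=0$, both fractions are replaced by $\sqrt2/2$.

A superscript $k$ denotes evaluation at $z^k$. Fix $c>0$ and $\tau>1$, and put $c^k=c\min\{1,\|\Phi^k\|^\tau\}$. For $W\subseteq\mathcal I$, let $A_W$ have columns $\nabla h_i(X^k)$, $i\in W$. Given a symmetric matrix $B^k$, define

$$
V_W^k=\begin{pmatrix}B^k&A_W\\ \operatorname{diag}(\zeta^k_W)A_W^T&\operatorname{diag}(v_W^k-c^k)\end{pmatrix}. \tag{5}
$$

### Algorithm A

This is the method of [1]. We omit only formulas that have no effect on our arguments.

**Step 0 (Initialization).** Choose $z^0$, $\epsilon>0$ and $\beta,\gamma_1,\gamma_2,\gamma_3,\theta,\theta_2,\sigma\in(0,1)$. Let $B^0$ be the identity and $h^0_{\max}=0$.

**Step 1 (Working set).** Let $W=\{i:h_i(X^k)\ge\xi(X^k)-\epsilon\}$. While $\det(A_W^TA_W)<\epsilon$, replace $\epsilon$ by $\beta\epsilon$ and recompute $W$.

**Step 2 (Direction).** Solve

$$
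V_W^k\binom{d^{k0}}{\bar\lambda^{k0}}=-\binom{\nabla\omega}{0},\qquad
V_W^k\binom{d^{k1}}{\bar\lambda^{k1}}=-\binom{\nabla_XL^k}{(\phi_i^k)_{i\in W}}. \tag{6}
$$

For $s=0,1$, the component $\lambda_i^{ks}$ is a prescribed scalar multiple of $\bar\lambda_i^{ks}$ if $i\in W$, and is zero otherwise. Put

$$
(d^k,\lambda^k)=(1-\rho^k)(d^{k0},\lambda^{k0})+\rho^k(d^{k1},\lambda^{k1}).
$$

Here $\rho^k=0$ if $\Phi_I^k=0$, and $\rho^k=1$ if $\Phi_I^k\ne0$ and $d^{k0}=0$. In the remaining cases $\rho^k=\gamma_3$, unless

$$
-\gamma_1\nabla\omega^Td^{k0}\ge h^k_{\max}\quad\text{and}\quad\|\Phi_I^k\|\le\gamma_2h^k_{\max}, \tag{7}
$$

when another formula is used.

**Step 3 (Line search).** For $\hat z=z^k+\alpha(d^k,\lambda^k)$ consider the tests

$$
\|\Phi(\hat z)\|\le\theta\|\Phi^k\|, \tag{8}
$$

$$
\|\Phi_I(\hat z)\|\le\theta\max_{j\in J_k}\|\Phi_I^j\|, \tag{9}
$$

$$
\|\Phi_I(\hat z)\|\le\kappa_kh^k_{\max}, \tag{10}
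$$

$$
\Theta(\hat z)\le\Theta(z^k)-\alpha\theta_2\|\Phi_I^k\|. \tag{11}
$$

The window $J_k$ consists of $k$ and at most $M$ immediately preceding indices, with $M$ fixed. Also $\Theta=\omega+\delta_k\|\Phi_I\|^2$, and $\kappa_k,\delta_k$ are adaptive scalars.

Take $\alpha=1$ if the unit step satisfies (8) and at least one of (9) and (11). Otherwise take the first $\alpha$ in $1,\sigma,\sigma^2,\dots$ that satisfies (9), or both (10) and (11).

**Step 4 (Update).** If (9) holds, accept the step: $z^{k+1}=\hat z$. Otherwise put $z^{k+1}=z^k$. Update $\kappa_k$ and $\delta_k$, and update $B^k$ by the BFGS formula. Put $h^{k+1}_{\max}=\|\Phi_I^k\|$ if (9) holds at the new iterate but not at the old one. Otherwise leave $h_{\max}$ unchanged.

**Remark 2.1.** Apart from evident slips of notation, the printed algorithm needs the following conventions.

(a) An empty determinant equals $1$, and the window contains the current index, also at $k=0$.

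(b) The printed formulas for $\zeta_i$ and $v_i$ each differ from (4) in one sign. We use the true derivatives.

(c) In [1], $\tau>1$ also denotes the backtracking factor, for which we use $\sigma<1$. The first system in (6) is solved also when $\Phi_I^k=0$, since [1] uses its solution in that case.

(d) The BFGS update is skipped when the gradient difference is zero, where it is undefined. If the update of $\kappa_k$ or $\delta_k$ has a zero denominator, any finite value may be assigned.

The first counterexample depends only on (a).

### Algorithm B

The modified method stores a point $Y\in\mathbb R^{n+1}$ and weights $w=(w_0,\dots,w_m)$ in the unit simplex $S$, whose vertices are $e_0,\dots,e_m$. At $Y$, put

$$
g_0=\nabla\omega,\quad a_0=\xi(Y),\qquad g_i=\nabla h_i(Y),\quad a_i=\xi(Y)-h_i(Y)\quad(i\in\mathcal I).
$$

Define the following functions of $(Y,w)$:

$$
r=\sum_{i=0}^mw_ig_i,\qquad p=\|r\|^2+a^Tw,\qquad q=\tfrac12\|r\|^2+a^Tw. \tag{12}
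$$

Since $a\ge0$, we have $0\le q\le p\le2q$ and $\|r\|^2\le p$.

**Step 0 (Initialization).** Choose $z^0$, $\theta\in(0,1)$ and $w\in S$ with $w_0>0$. Put $Y=X^0$.

**Step 1 (Trial).** Stop if $\Phi^k=0$. Otherwise choose any trial pair $\hat z$. One choice is the *quasi-Newton trial*

$$
\hat z=z^k+\Delta^k,\qquad V_{\mathcal I}^k\Delta^k=-\Phi^k,\qquad \Delta^k=(d^k,\lambda^k). \tag{13}
$$

**Step 2 (Test).** If (8) holds, put $z^{k+1}=\hat z$ and begin the next iteration at Step 1.

**Step 3 (Safeguard).** Otherwise update $(Y,w)$ once, in one of two ways.

* *Dual step.* If $g_j^Tr+a_j<p/2$ for some $j\in\{0,\dots,m\}$, replace $w$ by $(1-\eta)w+\eta e_j$, where
$$\eta=\frac{p}{2(p+\|g_j-r\|^2)}.$$
* *Primal step.* If there is no such $j$, replace $Y$ by $Y-\alpha r$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ with
$$h_i(Y-\alpha r)\le\xi(Y)-\alpha p/4\qquad(i\in\mathcal I). \tag{14}$$

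With the new $(Y,w)$, put $X^{k+1}=Y$ and $\mu_i^{k+1}=w_i/w_0$, and begin the next iteration at Step 1.

## 3 Implementation of the algorithms

We keep the numbering of the assumptions in [1].

**Assumption A1.** The eigenvalues of all $B^k$ lie in a fixed interval $[m_1,m_2]$ with $m_1>0$.

**Assumption A2.** The sequence $\{X^k\}$ is bounded. For Algorithm A, so is $\{\mu^k+\lambda^k\}$.

**Assumption A3.** Each $f_i$ is differentiable, and $\nabla f_i$ is Lipschitz on bounded sets.

**Assumption A4.** At each accumulation point $X$ of $\{X^k\}$, some $u$ satisfies $\nabla h_i(X)^Tu<0$ for all $i\in I(X)$.

**Assumption A5.** The steps (13) satisfy $\|(B^k-\nabla_X^2L^k)d^k\|=o(\|d^k\|)$.

**Assumption A6.** At the KKT pair $z^*$ under consideration, $\mu_i^*>0$ whenever $h_i(X^*)=0$.

**Remark 3.1.** As printed in [1], A2 requires $\{X:\omega(X)\le\omega(X^0)\}$ to be bounded. This set is the half-space $\{t\le t^0\}$, so no problem satisfies the requirement. The natural replacements are boundedness of the iterates and boundedness of

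$$
\mathcal L=\{X:\xi(X)=0,\ \omega(X)\le\omega(X^0)\}.
$$

Both counterexamples satisfy both replacements.

The printed A3 also asks that $\Phi$ be Lipschitz on the whole space. Because of the terms $\mu_i\nabla h_i(X)$, this forces every $f_i$ to be affine, so we read it on bounded sets. The second counterexample satisfies it globally.

At a feasible point, A4 is the Mangasarian–Fromovitz condition (MFCQ). At an infeasible point it is the usual extended form of MFCQ. Some such condition is needed, since (2) could otherwise be infeasible. The proof of [1, Lemma 3.1] likewise applies A4 to $I(X^k)$ at iterates that need not be feasible.

The next two lemmas show that Algorithm B is well defined. The first is needed only for the trial (13).

**Lemma 3.1.** If $B^k$ is positive definite and $\Phi^k\ne0$, then $V^k_{\mathcal I}$ is nonsingular.

*Proof.* We have $c^k-v_i>0$. If $V^k_{\mathcal I}(d,\lambda)=0$, then $\lambda_i=\zeta_i\nabla h_i^Td/(c^k-v_i)$, and so

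$$
d^TB^kd+\sum_{i}\frac{\zeta_i}{c^k-v_i}(\nabla h_i^Td)^2=0.
$$

Hence $d=0$ and $\lambda=0$. ∎

**Lemma 3.2.** Assume A3. Step 3 of Algorithm B is well defined and preserves $w\in S$ and $w_0>0$. For each bounded set $K$ there is $\kappa>0$ such that the following hold whenever $Y\in K$, where $+$ marks updated values. A dual step gives

$$
q^+\le q-\kappa p^2. \tag{15}
$$

A primal step has $\alpha\ge\kappa$ and gives

$$
\xi^+\le\max\{0,\xi-\alpha p/4\},\qquad \omega^+\le\omega+\alpha(\xi-p/2). \tag{16}
$$

*Proof.* In a dual step $p>0$, since $p=0$ would give $r=0$ and $a_j<0$. Thus $0<\eta\le\frac12$, which preserves $w\in S$ and $w_0>0$. Expanding (12),

$$
q^+=q+\eta(g_j^Tr+a_j-p)+\tfrac12\eta^2\|g_j-r\|^2\le q-\frac{\eta p}{4}.
$$

The denominator of $\eta$ is bounded on $K\times S$, so (15) follows.

In a primal step, $-g_i^Tr\le a_i-p/2$ for $i=0,\dots,m$. The case $i=0$ gives the bound on $\omega^+$, because $\omega$ is linear. The points $Y-\alpha r$ with $(Y,w)\in K\times S$ and $0\le\alpha\le1$ lie in one ball. Let $m_0>0$ be a Lipschitz constant for all $\nabla h_i$ on that ball. For $\alpha\le\min\{1,1/(2m_0)\}$,

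$$
h_i(Y-\alpha r)\le h_i(Y)+\alpha a_i-\frac{\alpha p}{2}+\frac{m_0\alpha^2p}{2}\le\xi(Y)-\frac{\alpha p}{4}.
$$

So the search ends with $\alpha\ge\min\{1,1/(4m_0)\}$, and (14) gives the bound on $\xi^+$. ∎

## 4 Convergence of the algorithms

We first record what remains true for the unmodified method.

**Proposition 4.1.** If Algorithm A accepts infinitely many steps, then $\Phi_I^k\to0$. Every accumulation point then satisfies $h_i\le0$, $\mu_i\ge0$ and $\mu_ih_i=0$ for all $i$.

*Proof.* Let $R_k=\max\{\|\Phi_I^j\|:\max(0,k-M)\le j\le k\}$. By Step 4, $\|\Phi_I^{k+1}\|$ either equals $\|\Phi_I^k\|$ or is at most $\theta R_k$. So $R_k$ is nonincreasing. If step $k$ is accepted, all later residuals are at most $\theta R_k$, whence $R_{k+M+1}\le\theta R_k$. Thus $R_k\to0$. ∎

Algorithm B stops only at a KKT pair, so from now on we assume that it does not stop.

**Theorem 4.1.** Assume A2–A4. For any choice of trial pairs, Algorithm B satisfies $\Phi^k\to0$. In particular, every accumulation point of $\{(X^k,\mu^k)\}$ is a KKT pair of (2).

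*Proof.* An accepted trial multiplies $\|\Phi\|$ by at most $\theta$. We may therefore suppose that Step 3 is executed infinitely often, and it suffices to prove that $\Phi\to0$ along its outputs. Let $(Y^\nu,w^\nu)$ be the successive stored pairs. Each $Y^\nu$ is an iterate, so by A2 one constant $\kappa$ in Lemma 3.2 serves for all of them.

*The sum of $p_\nu$ over the primal steps is finite.* Dual steps do not move $Y$. If $\xi(Y^\nu)>0$ for all $\nu$, then by (16) each primal step lowers $\xi$ by at least $\kappa p_\nu/4$. Otherwise $\xi(Y^\nu)=0$ from some index on, and each later primal step lowers $\omega$ by at least $\kappa p_\nu/2$. Both $\xi(Y^\nu)$ and $\omega(Y^\nu)$ are bounded below, which proves the claim.

*The whole sequence $p_\nu$ tends to zero.* If there are finitely many primal steps, (15) gives $\sum p_\nu^2<\infty$. Suppose there are infinitely many. A primal step moves $Y$ by at most $\sqrt{p_\nu}$, and $q$ is Lipschitz in $Y$ on bounded sets, uniformly in $w\in S$. Hence, along the primal steps,

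$$
q_{\nu+1}\le p_\nu+C\sqrt{p_\nu}\to0
$$

for some constant $C$. Dual steps do not increase $q$. So $q_\nu\to0$, and $p_\nu\le2q_\nu\to0$.

*Passage to the limit.* Any subsequence of $(Y^\nu,w^\nu)$ has a further subsequence converging to some $(Y,w)$. There $p=0$, that is,

$$
\sum_{i=0}^m w_ig_i=0,\qquad w_ia_i=0\quad(i=0,\dots,m).
$$

If $w_0=0$, then $w$ is supported on $I(Y)$. Taking the inner product of the first equation with the vector $u$ of A4 gives a contradiction. So $w_0>0$. It follows that $\xi(Y)=a_0=0$ and $w_ih_i(Y)=0$ for $i\in\mathcal I$. Thus $(Y,(w_i/w_0)_{i\in\mathcal I})$ is a KKT pair, and the outputs of Step 3 converge to it along the further subsequence. By continuity, $\Phi\to0$ along all outputs of Step 3. ∎

**Remark 4.1.** The proof uses neither A1 nor a bound on the multipliers, and it applies A2 and A4 only to the stored points. If $X^0$ is feasible, (16) keeps these points in $\mathcal L$. In that case A2 and A4 may be replaced by boundedness of $\mathcal L$ and ordinary MFCQ on $\mathcal L$.

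**Theorem 4.2.** Let the $f_i$ be $C^2$, let Algorithm B use the trials (13), and assume A1–A5. Let $z^*$ be an accumulation point at which A6 holds and the active gradients are linearly independent. Then all trials are eventually accepted, and $z^k\to z^*$ Q-superlinearly.

*Proof.* By Theorem 4.1, $\Phi(z^*)=0$ and $c^k\to0$. By A6, $\Phi$ is $C^1$ near $z^*$. At $z^*$, the pair $(\zeta_i,v_i)$ equals $(1,0)$ for active $i$ and $(0,-1)$ for inactive $i$.

Let $V^*$ be any limit of matrices $V_{\mathcal I}^k$ along iterates tending to $z^*$. Its upper left block $B^*$ is positive definite by A1. If $V^*(d,\lambda)=0$, then $\nabla h_i^Td=0$ for active $i$ and $\lambda_i=0$ for inactive $i$. The first block row gives $d^TB^*d=0$, so $d=0$. Linear independence then gives $\lambda=0$. By compactness, $V^k_{\mathcal I}$ and its inverse are uniformly bounded for $z^k$ near $z^*$. For such iterates and some constant $C$,

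$$
C^{-1}\|\Phi^k\|\le\|\Delta^k\|\le C\|\Phi^k\|. \tag{17}
$$

Along any subsequence with $z^k\to z^*$, Taylor's formula, (13) and A5 yield

$$
\Phi(z^k+\Delta^k)=\big((\nabla_X^2L^k-B^k)d^k,\ c^k\lambda^k\big)+o(\|\Delta^k\|)=o(\|\Phi^k\|). \tag{18}
$$

Hence there are $\delta>0$ and $k_0$ such that (8) and (17) hold whenever $k\ge k_0$ and $\|z^k-z^*\|\le\delta$. Choose $k\ge k_0$ with

$$
\|z^k-z^*\|+\frac{C\|\Phi^k\|}{1-\theta}\le\delta.
$$

By induction, every later trial is accepted, $\|\Delta^{k+j}\|\le C\theta^j\|\Phi^k\|$, and the iterates stay within $\delta$ of $z^*$. So the sequence converges, and its limit is $z^*$.

Now (17) and (18) give $\|\Delta^{k+1}\|=o(\|\Delta^k\|)$. Therefore $\|z^{k+1}-z^*\|\le\sum_{j>k}\|\Delta^j\|=o(\|\Delta^k\|)$. Since $\|\Delta^k\|\le\|z^k-z^*\|+\|z^{k+1}-z^*\|$, we obtain $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$. ∎

Linear independence is not among the listed assumptions of [1]. We need it because $V^*$ is singular without it.

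## 5 Exact results on two test problems

**Theorem 5.1.** Read Algorithm A as in Remark 2.1. It has infinite, well-defined runs that satisfy A1–A4, have bounded $\mathcal L$, and behave as follows.

(i) In one run, all multipliers are positive, every unit step is accepted and every BFGS update is defined, but $z^k$ converges to a pair that is not a KKT pair.

(ii) In another, (2) is a linear program with linearly independent constraint gradients, but $X^k$ converges to a point that is not a KKT point for any multiplier.

### Test problem 1: proof of (i)

Let $n=1$, $l=m=2$ and $f_1=f_2=f$, where $f(0)=0$ and

$$
f(x)=x^2\big(b\sin(2\pi\log_2|x|)-1\big)+2\max\{|x|-1,0\}^2,\qquad b=\frac{5\ln2}{4\pi}.
$$

The derivative $f'$ is continuous, and $f''$ is bounded on $\mathbb R\setminus\{0,\pm1\}$. So $f'$ is Lipschitz and A3 holds. Since $b<1$, $f$ is coercive and $\mathcal L$ is bounded. The vector $u=(0,1)$ verifies A4 at every point. At $x_k=2^{-k}$, $k\ge0$,

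$$
f(x_k)=-x_k^2,\qquad f'(x_k)=\Big(\frac{2\pi b}{\ln2}-2\Big)x_k=\frac{x_k}{2}.
$$

Take $\gamma_1=0.1$, $\gamma_3=0.5$, $\theta=0.9$ and $\mu^0=(1,1)$, as in the experiments of [1]. The other parameters are arbitrary. Start from $X^0=(1,0)$. We show by induction that

$$
X^k=(x_k,0),\qquad\mu^k=(1,1),\qquad B^k=B^0, \tag{19}
$$

and that every step satisfies (9).

For $0<s\le1$, the number $1+s-\sqrt{1+s^2}=2s/(1+s+\sqrt{1+s^2})$ lies in $[s/2,s]$. So at the points (19),

$$
x_k^2/\sqrt2\le\|\Phi_I^k\|\le\sqrt2\,x_k^2. \tag{20}
$$

*Step 1.* The two constraints have the same value $-x_k^2$ and the same gradient. Thus $W$ is either $\{1,2\}$, with determinant $0$, or empty. The loop ends with $W=\emptyset$ as soon as $\epsilon<x_k^2$. In particular, $\zeta_i$ and $v_i$ are never used.

*Step 2.* Since $V_W^k=B^k$ is the identity,

$$
\lambda^k=0,\qquad d^{k0}=(0,-1),\qquad d^{k1}=-\nabla_XL^k=(-x_k,1).
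$$

All earlier steps satisfied (9), so $h_{\max}$ can have changed only in the first iteration. Hence $h^k_{\max}$ is $0$ or $\|\Phi_I^0\|$. In the first case the second inequality of (7) fails. In the second case the first inequality fails, because $0.1<1/\sqrt2\le\|\Phi_I^0\|$. Therefore $\rho^k=\frac12$ and $d^k=(-x_k/2,0)$.

*Steps 3 and 4.* The unit step leads to $(x_{k+1},0)$. By (20), it multiplies $\|\Phi_I\|$ by at most $\frac12<\theta$. So it satisfies (9) and is accepted. Moreover,

$$
\nabla_XL^{k+1}-\nabla_XL^k=(x_{k+1}-x_k,0)=X^{k+1}-X^k\ne0.
$$

The BFGS update is therefore defined and returns the identity. This proves (19), and with it A1 and A2.

The limit is $X^*=(0,0)$, $\mu^*=(1,1)$. There $\nabla_XL=(0,-1)\ne0$, so it is not a KKT pair. ∎

In this example $X^*$ is a KKT point for other multipliers. The next one shows that even this weaker conclusion can fail.

### Test problem 2: proof of (ii)

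Let $n=l=1$, $m=2$, $f_1(x)=x$ and $f_2(x)=-x$. Then (2) is

$$
\min\ t\qquad\text{s.t.}\quad x-t\le0,\quad -x\le0.
$$

Stationarity forces $\mu=(1,1)$, so the only KKT point is $X=(0,0)$. The two gradients are independent, $u=(1,2)$ verifies A4 everywhere, $\Phi$ is globally Lipschitz, and $\mathcal L$ is bounded.

Take $\sigma=\frac12$, $X^0=(1,\frac43)$ and $\mu^0=0$. We show by induction that

$$
X^k=\big(1,\,1+4^{-k}/3\big),\qquad\mu^k=0,\qquad B^k=B^0,\qquad h^k_{\max}=0. \tag{21}
$$

Such a point is strictly feasible. Hence Step 1 terminates, $\Phi_I^k=0$, and $(\zeta_i,v_i)=(0,-1)$ for both constraints. Whatever $W$ is, the first system in (6) gives $\bar\lambda^{k0}=0$ and $d^{k0}=(0,-1)$. Since $\rho^k=0$, we get $d^k=(0,-1)$ and $\lambda^k=0$.

Test (8) fails, because $\|\Phi(\hat z)\|\ge\|\nabla\omega\|=1=\|\Phi^k\|$. The right sides of (9) and (10) are zero. So each of these tests holds exactly when the trial point is feasible, that is, when $\alpha\le4^{-k}/3$. Backtracking selects $\alpha=4^{-k-1}$, and Step 4 accepts it. The gradient of $L$ has not changed, so $B^{k+1}=B^k$. Also $h^{k+1}_{\max}=0$. This proves (21), and with it A1 and A2.

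Thus $X^k\to(1,1)$, which is not a KKT point. ∎

**Remark 5.1.** If $f_1$ is listed twice in Test problem 2, then $W$ is always empty and the primal iterates are unchanged. Linear independence is lost, but A4 still holds. So convergence to a nonstationary point also occurs with the signs printed in [1].

**Remark 5.2.** The argument of [1] relies on its Lemma 4.2, which asserts that $d^{k0}\to0$ and is justified only by analogy with another method. In both test problems $d^{k0}=(0,-1)$ for every $k$. Test problem 2 also contradicts the uniform lower bound on step lengths in [1, Theorem 3.1].

## 6 Conclusion

The global convergence theorem of [1] is vacuous as printed and false under the natural readings of its assumptions. Its acceptance test controls feasibility and complementarity, but not stationarity. We have neither proved nor refuted the superlinear convergence statement of [1] for Algorithm A.

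For Algorithm B, the claimed global conclusion holds under A2–A4. The whole proof consists of the elementary estimates in Lemma 3.2 and the compactness argument in Theorem 4.1. Algorithm B is a different method: its safeguard is of first order and may discard progress made by accepted trials. We make no claim about its numerical performance.
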